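# Winner-Take-All Feature Amplification: Ensembles Can Beat a Neural Network of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an ensemble of independently trained neural networks cannot always be replaced by one wider network. We study two-layer networks with the activation $|z|=\mathrm{ReLU}(z)+\mathrm{ReLU}(-z)$, trained to convergence by gradient flow on the logistic loss with weight decay. The data is a mixture of two centered Gaussians. A single network has test error at least $1/2-\varepsilon$ whatever its width, while the average of $\widetilde O(1/\varepsilon^2)$ networks with two neurons each, trained on the same samples, has test error at most $\varepsilon$. The proof builds on random feature amplification. Training amplifies the weak random correlations of each neuron into a feature, and all of these features are about equally useful. Inside one network, however, the features compete, and only one per class survives.

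## 1 Introduction

Averaging networks trained from different random seeds is a standard way to improve accuracy [LPB17]. A basic question is whether this achieves anything that a single wider network could not [CLV20, ABP+22]. Much of the available theory suggests that it does not. Fluctuations caused by the seed shrink with the width [GJS+20]. Infinite ensembles of overparameterized random feature regressors coincide with one infinitely wide regressor [DCP25]. In random feature ridge regression with a tuned ridge, splitting a fixed number of features among several models does not reduce the risk [RTCP24].

Experiments indicate that this principle may extend to networks that learn features, provided the weight decay and the parameterization are chosen well [VAB+23, RTCP24]. In the other direction, Allen-Zhu and Li [AL23] proved that ensembles help when the width lies in a bounded range. To our knowledge, it has remained open whether an ensemble can provably outperform a trained network of *every* width.

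In this work, we show that it can, by essentially the largest possible gap. The two classes are centered Gaussians in high dimension with slightly different covariances. We train both layers to convergence with weight decay. For every width, and over polynomially wide ranges of weight decay and initialization scale, the resulting network is barely better than a coin flip. The average of a moderate number of narrow networks is almost always correct. In higher dimension, the lower bound holds for every local minimum of the training objective, at all widths and all positive weight decays simultaneously.

Our proof starts from the *random feature amplification* argument of Frei, Chatterji and Bartlett [FCB23]. They showed that, on XOR cluster data, the sign of a neuron's $O(1/\sqrt d)$ initial correlation with a cluster mean $\mu$ decides whether it learns $\mu$ or $-\mu$, while the other class keeps it almost orthogonal to that class's means. We apply this idea with every training sample in the role of a cluster mean. Each neuron is then amplified into a randomly signed sum of the samples of its class. One such feature is a weak predictor, and many independent ones form a strong predictor.

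We then follow the dynamics beyond amplification. Different sign patterns grow at slightly different rates, and weight decay removes every pattern except the fastest. An isolation argument shows that the fastest pattern is unique, however many are present. Extra width therefore changes which feature wins, but not how many win. Separate runs do not compete, so each contributes a feature of its own.

### 1.1 Related work

The closest result is that of Allen-Zhu and Li [AL23]. They consider convolutional networks with a smoothed ReLU, trained for polynomially many steps on multi-view data. A single network errs on about half of a small subpopulation, and an ensemble errs on almost none of it. The idea that each run learns a random subset of the useful features, which the ensemble then collects, is theirs. Their widths are at most polynomial in the number of classes, and their competition is driven by the polynomial part of the activation near zero. Our lower bound has no restriction on the width and holds at convergence with weight decay. Our activation is piecewise linear, and the two errors are close to $1/2$ and to $0$.

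Mean field theory shows that, for regular models and a fixed training time, the effect of the seed vanishes as the width grows [MMN18]. This is consistent with our results, which let the training time tend to infinity first. Centered Gaussians with different covariances are a standard test case in that literature [MMN18, GMMM19].

Several works study training on orthogonal or nearly orthogonal data [BPF22, FVB+23, XWF+24]. In particular, [FVB+23] prove that leaky ReLU networks converge to weights of rank at most two, with a linear decision boundary determined by the data. In our setting the two surviving directions depend on the seed, which is what makes averaging useful. Collapse of the effective width is also studied in [LJM26]. Comparing loss derivatives across samples is a technique of Chatterji and Long [CL21]. Our uniqueness argument adapts the isolation lemma of Mulmuley, Vazirani and Vazirani [MVV87], in the continuous form of Beier and Vöcking [BV06].

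## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, which dominates the spectral norm if the matrix is symmetric. The notation $O(\cdot)$ hides absolute constants only.

Fix $\varepsilon\in(0,1/4]$ and an even dimension $d$, and let $D=\mathrm{diag}(I_{d/2},-I_{d/2})$. Under the distribution $\mathsf P$, the label $y$ is uniform on $\{\pm1\}$ and
$$x\mid y\sim \mathsf N(0,\Sigma_y),\qquad \Sigma_y=\frac{I+y\sqrt\varepsilon\,D}{d}.$$
The test error of a function $f$ is $\mathrm{err}(f)=\mathbb P_{(x,y)\sim\mathsf P}(yf(x)\le0)$. The training set $\{(x_i,y_i)\}_{i=1}^{2n}$ consists of $n$ independent samples from each class. We let $X$ be the matrix with rows $x_i$, and set $I_c=\{i:y_i=c\}$ for $c\in\{\pm1\}$.

Since $\mathsf P$ is invariant under $x\mapsto-x$, we use networks with the same invariance:
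$$f(x)=\sum_{j=1}^m a_j|\langle w_j,x\rangle|.$$
Equivalently, $f$ is a convolutional ReLU network with sum pooling over the two patches $x$ and $-x$. Let $\ell(z)=\log(1+e^{-z})$, and define the margins, loss weights and objective by
$$M_i=y_if(x_i),\qquad q_i=-\ell'(M_i)=\frac1{1+e^{M_i}},\qquad L=\sum_{i=1}^{2n}\ell(M_i)+\frac\lambda2\sum_{j=1}^m\big(a_j^2+\|w_j\|^2\big).$$
A *gradient flow* is a locally absolutely continuous curve satisfying, for almost every $t$,
$$\dot a_j=\sum_iq_iy_i|\langle w_j,x_i\rangle|-\lambda a_j,\qquad \dot w_j=a_j\sum_iq_iy_i\sigma_{ji}x_i-\lambda w_j. \tag{1}$$
Here $\sigma_{ji}$ is the sign of $\langle w_j,x_i\rangle$ when this is nonzero, and lies in $[-1,1]$ otherwise. Clarke subgradient flows of $L$ exist for all time and satisfy (1). Our results hold for every solution of (1).

At initialization, the values $a_j(0)$ and the norms $\|w_j(0)\|$ are fixed, and the directions of the $w_j(0)$ are independent and uniform. Gaussian first-layer weights are covered by conditioning on their norms. We set $J_c=\{j:\mathrm{sgn}\,a_j(0)=c\}$.

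An *ensemble* consists of $K$ runs with the same training set and hyperparameters and with independent initial directions. If the runs converge to $f^{(1)},\dots,f^{(K)}$, its output is $F_K=\frac1K\sum_kf^{(k)}$. The case $K=1$ is a single network.

Let $C$ be a sufficiently large absolute constant, let $\delta\in(0,1/2)$, and fix any $B\ge\max\{C,n,K,1/\varepsilon,1/\delta\}$. We assume:

- **(A1)** The dimension satisfies $d\ge B^{26}$.
- **(A2)** The sample size satisfies $n\ge C\log(1/\delta)$.
- **(A3)** The weight decay satisfies $\lambda\ge1/B$.
- **(A4)** The second layer satisfies $\sum_ja_j(0)^2\le B$.
- **(A5)** The first layer satisfies $0<\|w_j(0)\|\le|a_j(0)|$ for all $j$. If $m>\exp(d^{1/3})$, we require $\|w_j(0)\|\le B^{-8}|a_j(0)|$.

The width is unrestricted. The initialization may be arbitrarily small, or it may have the mean field scale $a_j(0)=\pm1/\sqrt m$. Increasing $B$ enlarges the range of hyperparameters at a polynomial cost in the dimension. We have not optimized the exponents.

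## 3 Main results

The following theorem shows that the test error is governed by the number of independent runs.

**Theorem 3.1.** *Under (A1)–(A5), with probability at least $1-\delta$ over the samples and the initializations, all $K$ runs converge and the following hold.*

1. *Whatever the width $m$, each limit has the form $|\langle v_+,x\rangle|-|\langle v_-,x\rangle|$, and*
$$\mathrm{err}(F_K)\ge\frac12-\varepsilon\sqrt K.$$
*In particular, a single network has test error at least $1/2-\varepsilon$.*

2. *Suppose also that $\lambda\le\sqrt n/4$ and that $J_{+1}$ and $J_{-1}$ are nonempty. Then each network classifies all training samples correctly, and*
$$\mathrm{err}(F_K)\le\exp\Big(-\frac{\varepsilon^2}{C}\min\Big\{K,\frac n{\log m}\Big\}\Big).$$

For example, take $n=K=\lceil C\varepsilon^{-2}\log(1/(\varepsilon\delta))\rceil$. Then $K$ networks with two neurons each achieve error at most $\varepsilon$. Their average is itself a network of width $2K$, so the single network does not fail for lack of capacity. Part 1 also shows that order $\varepsilon^{-2}$ runs are necessary to reach error $1/4$, however wide each network is.

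The event in the theorem does not depend on $\lambda$, so tuning the weight decay over $[1/B,\infty)$ does not help the single network. The optimality of one large model in random feature regression [RTCP24] therefore does not extend to feature learning in general.

In higher dimension, the lower bound requires no assumption on the initialization or on the size of the weight decay. It applies to any optimizer that reaches a local minimum.

**Proposition 3.2.** *Suppose $d\ge16^nB^{26}$. With probability at least $1-\delta$ over the samples, for all $m\ge1$ and all $\lambda>0$, every local minimizer of $L$ has test error at least $1/2-\varepsilon$.*

Theorem 3.1 still applies in this dimension, so the ensemble still succeeds. We prove Proposition 3.2 in Appendix B.

## 4 Proofs

This section states the lemmas behind Theorem 3.1 and explains how they fit together. Their proofs are in Appendix A. Throughout, we set
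$$\rho=B^2/\sqrt d\le B^{-11}.$$

### 4.1 Sample Geometry and Initial Sign Patterns

The training inputs are nearly orthonormal. Let $P_c$ be the orthogonal projection onto $\{x_k:k\in I_{-c}\}^\perp$. Let $G_c$ and $H_c$ be the Gram matrices of $(x_i)_{i\in I_c}$ and $(P_cx_i)_{i\in I_c}$.

**Lemma 4.1.** *With probability at least $1-B^{-3}$ the sample is* regular, *meaning that*
$$\|XX^\top-I\|_\infty\le\rho,\qquad\|XDX^\top-\sqrt\varepsilon\,\mathrm{diag}(y)\|_\infty\le\rho.$$
*For a regular sample, $\|H_c-G_c\|_\infty\le2\rho^2$ and $\|H_c-I\|_\infty\le2\rho$.*

The *pattern* of a neuron $j\in J_c$ is the vector of its initial signs on its own class:
$$s_j=\big(\mathrm{sgn}\langle w_j(0),x_i\rangle\big)_{i\in I_c}\in\{\pm1\}^n.$$
The initial correlations are weak, and the patterns are nearly uniform.

**Lemma 4.2.** *Fix a regular sample and let $\beta=2n\rho$.*

*(a) With probability at least $1-B^{-3}$, we have $0<|\langle w_j(0),x_i\rangle|\le2B^{-8}|a_j(0)|$ for all $i,j$.*

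*(b) The patterns are independent, and $2^n\,\mathbb P(s_j=s)\in[1-\beta,1+\beta]$ for every $s$.*

The competition between the neurons of class $c$ will be decided by the *score*
$$\mathcal E(s)=\sum_{i\ne k\in I_c}s_is_k\langle x_i,x_k\rangle.$$
Identifying $s$ with $-s$, we call a highest-scoring pattern among $\{s_j:j\in J_c\}$ the *leader* of class $c$. The *gap* is the difference between the scores of the two best distinct patterns, and is infinite if there are fewer than two. Although there can be exponentially many patterns, the gap is only polynomially small.

**Lemma 4.3.** *Let $\Delta=B^{-4}d^{-1/2}$. For every width and each class $c$, the probability that the sample is regular and the gap of class $c$ is at most $\Delta$ is at most $B^{-3}$.*

**Definition 4.4.** A run is *good* if the sample is regular, the conclusion of Lemma 4.2(a) holds, and both gaps exceed $\Delta$.

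### 4.2 Sufficient Conditions for Collapse onto Two Features

The next two conditions are per-sample versions of the neuron alignment and almost-orthogonality conditions of [FCB23].

**Condition 4.5 (Alignment).** For both classes $c$ and all $j\in J_c$ and $i\in I_c$, we have $c\,a_j(t)>0$ and $s_{ji}\langle w_j(t),x_i\rangle>0$.

**Condition 4.6 (Orthogonality).** For both classes $c$ and all $j\in J_c$ and $i\in I_{-c}$, we have $\langle w_j(t),x_i\rangle=0$.

Under these conditions the two classes decouple. Fix a class $c$, and write $M$ and $q$ for the vectors of margins and loss weights on $I_c$. Define
$$H_s=\mathrm{diag}(s)H_c\,\mathrm{diag}(s),\qquad r(s)=\sqrt{q^\top H_sq}.$$
We will see that a neuron with pattern $s$ has asymptotic growth rate $r(s)-\lambda$. This rate depends on $q$, which in turn depends on all the neurons. At equilibrium, however, $q$ is so close to constant that the scores determine the ranking.

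**Lemma 4.7.** *Let the sample be regular and $\lambda>0$. Suppose that $M=\lambda^{-1}\sum_ja_j^2H_{s_j}q$ for some sign vectors $s_j$ and some $a_j$ that are not all zero. Let $Q=\max_{i\in I_c}q_i$. Then $q_i\ge(1-4\rho)Q$ for all $i\in I_c$, and for all sign vectors $s,s'$,*
$$r(s)\ge r(s')\quad\Longrightarrow\quad\mathcal E(s)\ge\mathcal E(s')-20n\rho^2.$$

The error $20n\rho^2$ scales as $1/d$, while the gap scales as $1/\sqrt d$. Hence only the leader can survive.

**Lemma 4.8.** *Suppose that a run is good and that Conditions 4.5 and 4.6 hold at all sufficiently large times. Then the flow converges, and its limit is $f(x)=|\langle v_+,x\rangle|-|\langle v_-,x\rangle|$ with $v_\pm$ in the span of the training inputs.*

*If also $\lambda\le\sqrt n/4$ and $J_c\neq\emptyset$, then the limiting margins on $I_c$ are positive. Moreover, with $M_*=\log(\sqrt n/\lambda-1)$ and $s^*$ the leader of class $c$, we can choose the sign of $v_c$ so that*
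$$\Big\|\frac{v_c}{M_*\sqrt n}-\frac1{\sqrt n}\sum_{i\in I_c}s_i^*x_i\Big\|=O(\rho). \tag{2}$$

### 4.3 Gradient Flow Amplifies the Initial Patterns

A sample pushes the neurons of its own class away from its kink, and pulls the other neurons onto it. This force dominates the influence of all other samples as long as the sample's loss weight is not too small. In [FCB23], early stopping supplies the lower bound on the loss weights. We need such a bound for all time, and obtain it from a maximum principle that keeps the margins within each class close together.

**Lemma 4.9.** *On a good run, Condition 4.5 holds for all $t\ge0$, and Condition 4.6 holds for all $t\ge16B^{-4}$.*

### 4.4 From Features to Test Error

A few directions in the span of the data carry little information about the label.

**Lemma 4.10.** *Let the sample be regular, and let $V$ be a subspace of the span of the training inputs with $\dim V\le2K$. Any function of the projection of $x$ onto $V$ has test error at least $1/2-\varepsilon\sqrt K$.*

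In contrast, many diverse patterns estimate the variance of $x$ along the samples of each class, and comparing the two variances reveals the label.

**Lemma 4.11.** *Let the sample be regular, and suppose that all $K$ limits have the form in Lemma 4.8 and satisfy (2) for both classes. Let $S_c\in\{\pm1\}^{K\times n}$ have the leaders of class $c$ as its rows, and set $\Gamma=\max_c\|S_c\|^2/(nK)$. Then, for an absolute constant $C_1$,*
$$\mathrm{err}(F_K)\le\exp\Big(-\frac{\varepsilon^2}{C_1(\Gamma+\rho^2)}\Big).$$

Each leader is selected from at most $m$ nearly uniform patterns. A union bound then gives $\Gamma=O(1/K+\log(m)/n)$, which yields the theorem. The details are in Appendix A.5.

## 5 Discussion

We have shown that independent runs can provide accuracy that no amount of width provides. Random feature amplification gives a wide network many useful features, but training them jointly discards all except two. An ensemble retains two from every run.

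Our lower bound concerns networks trained to convergence, as do the random feature results with which we contrast it. The competition between patterns is slow, and we expect that a wide network stopped before it ends behaves like an ensemble and generalizes. We do not know whether a separation can hold for all widths, initialization scales and stopping times at once.

Our analysis also uses the evenness of the activation, which allows one neuron to fit a whole class. It would be interesting to find a separation for fully connected ReLU networks without tied weights, and one in which the sample size exceeds the dimension.

## Appendix A: Omitted Proofs from Section 4

### A.1 Sample Geometry and Initial Sign Patterns

**Proof of Lemma 4.1.** Write $x_i=\Sigma_{y_i}^{1/2}g_i$ with $g_i$ standard Gaussian. Every entry of $XX^\top$ and of $XDX^\top$ has the form $\sum_lb_lg_{il}g_{kl}$ with $|b_l|\le2/d$. The two matrices have expectations $I$ and $\sqrt\varepsilon\,\mathrm{diag}(y)$. By Bernstein's inequality and a union bound, with probability at least $1-B^{-3}$ all entries deviate from their means by $O(\sqrt{\log(B)/d})$. A row has $2n\le2B$ entries, which gives regularity.

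Let $E$ be the block of $XX^\top$ with rows in $I_c$ and columns in $I_{-c}$. Then $G_c-H_c=EG_{-c}^{-1}E^\top$. Since $\|E\|_\infty,\|E^\top\|_\infty\le\rho$ and $\|G_{-c}^{-1}\|_\infty\le2$, the remaining bounds follow. ∎

**Proof of Lemma 4.2.** (a) The inner products are almost surely nonzero. If $m>\exp(d^{1/3})$, the upper bound follows from (A5) and $\|x_i\|^2\le2$. Otherwise, a uniform unit vector $u$ satisfies
$$\mathbb P(|\langle u,x_i\rangle|>B^{-8})\le2e^{-dB^{-16}/4}\le2e^{-Bd^{1/3}/4},$$
and we take a union bound over the at most $2n\exp(d^{1/3})$ pairs $(i,j)$.

(b) The pattern $s_j$ is distributed as the sign vector of $\mathsf N(0,G_c)$. Since $(1-\rho)I\preceq G_c\preceq(1+\rho)I$, the density of this Gaussian is at most $R=\big(\frac{1+\rho}{1-\rho}\big)^{n/2}$ times that of $\mathsf N(0,(1+\rho)I)$. It is at least $1/R$ times that of $\mathsf N(0,(1-\rho)I)$. Now integrate over an orthant and use $R\le1+\beta$. ∎

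**Proof of Lemma 4.3.** Index $I_c$ by $1,\dots,n$, and normalize patterns so that their first entry is $1$.

*Step 1: anti-concentration.* Condition on $x_2,\dots,x_n$, and suppose that their Gram matrix is at least $I/2$, as it is for a regular sample. The vector $(\langle x_1,x_k\rangle)_{k\ge2}$ is then Gaussian with covariance at least $I/(4d)$. Given the other coordinates, each coordinate has variance at least $1/(4d)$, and hence density at most $\sqrt d$. So if $Z$ is a function of the other off-diagonal entries of $G_c$, then for all $u>0$,
$$\mathbb P\big(\text{regular and }|4\langle x_1,x_k\rangle+Z|\le u\big)\le u\sqrt d/2. \tag{3}$$

*Step 2: a fixed family.* Let $\mathcal F$ be a fixed family of patterns. For each $k\ge2$ at which both signs occur in $\mathcal F$, set
$$Z_k=\max_{s\in\mathcal F:\,s_k=1}\mathcal E(s)-\max_{s\in\mathcal F:\,s_k=-1}\mathcal E(s).$$
This has the form $4\langle x_1,x_k\rangle+Z$ in (3). The two best patterns of $\mathcal F$ differ at some $k$, and for that $k$ the gap equals $|Z_k|$. Therefore
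$$\mathbb P(\text{regular and gap}(\mathcal F)\le\Delta)\le n\Delta\sqrt d/2\le B^{-3}/2. \tag{4}$$

*Step 3: removing the dependence on the sample.* Given a regular sample, let $\pi$ be the law of $s_j$ before normalization. Keep each neuron $j\in J_c$ independently with probability $(1-\beta)2^{-n}/\pi(s_j)$. By Lemma 4.2(b), this lies in $[1-2\beta,1]$. Let $\mathcal F'$ be the family of kept patterns.

Each neuron independently contributes any given sign vector with probability $(1-\beta)2^{-n}$, so the law of $\mathcal F'$ is the same for all regular samples. On other samples, draw $\mathcal F'$ from this law. Then $\mathcal F'$ is independent of the sample, and (4) applies to it.

Given a regular sample and the patterns, suppose that the gap of class $c$ is at most $\Delta$. Choose one neuron for each of the two best patterns. Both are kept with probability at least $1-4\beta\ge1/2$, and in that case $\mathcal F'$ has the same gap. The probability in the lemma is thus at most twice the bound in (4). ∎

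### A.2 Sufficient Conditions for Collapse onto Two Features

We first record bounds on the weights that hold along any gradient flow.

**Lemma A.1.** *For a regular sample and all $t\ge0$, we have $\|w_j\|\le|a_j|$ and $\sum_ja_j^2\le B^2$, and no $a_j$ vanishes.*

**Proof.** By (1), $\frac d{dt}(a_j^2-\|w_j\|^2)=-2\lambda(a_j^2-\|w_j\|^2)$, so (A5) gives the first claim. Hence $|\dot a_j|\le(2\sqrt n+\lambda)|a_j|$, and $a_j$ cannot reach zero in finite time. Finally, $A=\sum_ja_j^2$ satisfies
$$\dot A=2\sum_iq_iM_i-2\lambda A\le2n-2\lambda A,$$
because $z/(1+e^z)\le1/2$. Thus $A\le\max\{A(0),n/\lambda\}\le B^2$. ∎

**Proof of Lemma 4.7.** Let $A_c=\sum_ja_j^2>0$. Since $\|H_s-I\|_\infty\le2\rho$,
$$|\lambda M_i/A_c-q_i|\le2\rho Q\qquad\text{for all }i\in I_c. \tag{5}$$
A sample with the largest loss weight has the smallest margin. Comparing it with any other sample $k$ in (5) gives $Q-2\rho Q\le q_k+2\rho Q$, which is the first claim.

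It follows that $|q_iq_k-Q^2|\le8\rho Q^2$. Using $\sum_{i\ne k}|\langle x_i,x_k\rangle|\le n\rho$ and $\|H_c-G_c\|\le2\rho^2$, we obtain, for every $s$,
$$\Big|r(s)^2-\sum_{i\in I_c}q_i^2\|x_i\|^2-Q^2\mathcal E(s)\Big|\le10n\rho^2Q^2.$$
The sum does not depend on $s$, which proves the second claim. ∎

**Proof of Lemma 4.8.** *Step 1: convergence.* Once both conditions hold, each $j\in J_c$ has $w_j=P_cw_j$. Applying $P_c$ to the equation for $w_j$ in (1) gives
$$\frac d{dt}|a_j|=\sum_{i\in I_c}q_is_{ji}\langle w_j,x_i\rangle-\lambda|a_j|,\qquad\dot w_j=|a_j|\sum_{i\in I_c}q_is_{ji}P_cx_i-\lambda w_j. \tag{6}$$
This is the gradient flow of the real-analytic function
$$\sum_c\sum_{i\in I_c}\ell\Big(\sum_{j\in J_c}c\,a_js_{ji}\langle w_j,x_i\rangle\Big)+\frac\lambda2\sum_j\big(a_j^2+\|w_j\|^2\big)$$
on the linear subspace defined by Condition 4.6. Łojasiewicz's theorem states that a bounded gradient trajectory of a real-analytic function converges to a critical point (see [AMA05]). It applies here by Lemma A.1.

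Fix a class $c$. From now on, symbols without a time argument denote limits. Criticality gives
$$w_j=\frac{|a_j|}\lambda\sum_{i\in I_c}q_is_{ji}P_cx_i\quad(j\in J_c),\qquad M=\frac1\lambda\sum_{j\in J_c}a_j^2H_{s_j}q. \tag{7}$$

*Step 2: growth rates.* For $j\in J_c$, let $p(t)$ have entries $|\langle w_j(t),x_i\rangle|/|a_j(t)|$ for $i\in I_c$. This vector is nonnegative and bounded. By (6),
$$\dot p(t)=H_{s_j}q(t)-\langle q(t),p(t)\rangle p(t),\qquad\frac d{dt}\log|a_j(t)|=\langle q(t),p(t)\rangle-\lambda.$$
Since $q(t)\to q$, the nonnegative function $u(t)=\langle q,p(t)\rangle$ satisfies $\dot u=r(s_j)^2-u^2+o(1)$, where $r(s_j)>0$. Hence $u(t)\to r(s_j)$, and
$$\frac d{dt}\log|a_j(t)|\to r(s_j)-\lambda.$$
The weights are bounded, so $r(s_j)\le\lambda$ for *every* $j\in J_c$, including the neurons that tend to zero. If $a_j\ne0$, then $r(s_j)=\lambda$.

*Step 3: only the leader survives.* Let $A_c=\sum_{j\in J_c}a_j^2$. If $A_c=0$, set $v_c=0$. Otherwise, Lemma 4.7 applies by (7). Every $j\in J_c$ with $a_j\neq0$ has $r(s_j)\ge r(s^*)$, and therefore
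$$\mathcal E(s^*)-\mathcal E(s_j)\le20n\rho^2\le20B^5/d<\Delta.$$
On a good run this forces $s_j=\pm s^*$. By (7),
$$\sum_{j\in J_c}|a_j||\langle w_j,x\rangle|=|\langle v_c,x\rangle|,\qquad v_c=\frac{A_c}\lambda\sum_{i\in I_c}q_is_i^*P_cx_i.$$
This proves the first part of the lemma.

*Step 4: the size of the survivor.* Let $\lambda\le\sqrt n/4$ and $J_c\neq\emptyset$. If $A_c=0$, then $q_i=1/2$ on $I_c$, so $r(s^*)^2\ge(1-2\rho)n/4>\lambda^2$. This contradicts Step 2. Hence $A_c>0$ and $r(s^*)=\lambda$.

Lemma 4.7 now gives $q_i=(1+O(\rho))\lambda/\sqrt n$. Since $\lambda/\sqrt n\le1/4$,
$$M_i=\log(1/q_i-1)=M_*+O(\rho),\qquad M_*\ge\log3.$$
In particular, the margins are positive. By (5), $A_cq_i/\lambda=(1+O(\rho))M_*$. Finally, for any $b\in\mathbb R^n$,
$$\Big\|\sum_{i\in I_c}b_i(x_i-P_cx_i)\Big\|^2=b^\top(G_c-H_c)b\le2\rho^2\|b\|^2.$$
Substituting the last two estimates into the formula for $v_c$ proves (2). ∎

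### A.3 Gradient Flow Amplifies the Initial Patterns

**Proof of Lemma 4.9.** The signs of the $a_j$ are preserved by Lemma A.1. For $j\in J_c$, define
$$\zeta_{ji}=\frac{\langle w_j,x_i\rangle}{|a_j|},\qquad g_j=\sum_ic\,y_iq_i|\zeta_{ji}|.$$
Lemma A.1 gives $\sum_i\zeta_{ji}^2\le2$ and $|g_j|\le2\sqrt n$. By (1) and regularity, for almost every $t$,
$$\frac d{dt}|a_j|=(g_j-\lambda)|a_j|,\qquad\dot\zeta_{ji}=c\,y_iq_i\sigma_{ji}+e_{ji}-g_j\zeta_{ji},\qquad|e_{ji}|\le\rho. \tag{8}$$

Set $t_0=16B^{-4}$. Since $|\zeta_{ji}(0)|\le2B^{-8}$ and $|\dot\zeta_{ji}|\le5\sqrt n$, we have
$$|\zeta_{ji}|\le B^{-3}\quad\text{and}\quad|M_i|\le\sum_ja_j^2|\zeta_{ji}|\le1\qquad\text{on }[0,t_0]. \tag{9}$$
Let $T$ be the first time at which some margin equals $4\log B$, so that $T>t_0$. Before time $T$, every $q_i$ is at least $\kappa=1/(2B^4)$, and $\rho\le\kappa/2$. We prove both conditions up to time $T$, and then show that $T=\infty$.

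*Step 1: alignment.* Let $j\in J_c$ and $i\in I_c$. While $\zeta_{ji}\ne0$, equation (8) gives $\frac d{dt}|\zeta_{ji}|\ge\kappa/2-2\sqrt n|\zeta_{ji}|$. So $\zeta_{ji}$ keeps its initial sign, and
$$|\zeta_{ji}(t)|\ge\frac\kappa{4\sqrt n}\big(1-e^{-2\sqrt nt}\big). \tag{10}$$

*Step 2: orthogonality.* Let $j\in J_c$ and $i\in I_{-c}$. Whenever $0<|\zeta_{ji}|\le\kappa/(8\sqrt n)$, equation (8) gives $\frac d{dt}|\zeta_{ji}|\le-\kappa/4$. The initial value is at most $2B^{-8}$, which lies in this range. So $\zeta_{ji}$ reaches zero by time $8B^{-8}/\kappa=t_0$ and remains there.

*Step 3: the margins within a class stay close.* Fix a class $c$. If $J_c=\emptyset$, its margins vanish on $[t_0,T)$, so assume $J_c\neq\emptyset$. On $[t_0,T)$, Step 2 gives
$$M_i=\sum_{j\in J_c}a_j^2|\zeta_{ji}|\quad(i\in I_c),\qquad g_j=\sum_{i\in I_c}q_i|\zeta_{ji}|\quad(j\in J_c). \tag{11}$$
Let $g=\min_{j\in J_c}g_j$. Then $g\ge0$, and (10) gives $g\ge\kappa^2/8$ for $t\ge1$.

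Fix $i,k\in I_c$ and set $h_j=|\zeta_{ji}|-|\zeta_{jk}|$ for $j\in J_c$. By (8) and (11),
$$M_i-M_k=\sum_{j\in J_c}a_j^2h_j,\qquad\big|\dot h_j-(q_i-q_k)+g_jh_j\big|\le2\rho.$$
Let $\Omega$ be the diameter of the set $\{0\}\cup\{h_j:j\in J_c\}$. It is the maximum of the finitely many functions $h_j-h_l$ and $\pm h_j$. At almost every time, its derivative equals that of any function attaining this maximum. There are three cases.

- If the $h_j$ take both signs, then $\Omega=h_j-h_l$ with $h_j>0>h_l$. The term $q_i-q_k$ cancels, so $\dot\Omega\le4\rho-g\Omega$.
- If all $h_j\ge0$, then $M_i\ge M_k$, so $q_i-q_k\le0$. Here $\Omega=\max_jh_j$, so $\dot\Omega\le2\rho-g\Omega$.
- If all $h_j\le0$, the same argument applies with $i$ and $k$ exchanged.

Thus $\dot\Omega\le4\rho-g\Omega$ almost everywhere. By (9), $\Omega(t_0)\le2B^{-3}$. Treating $t\le1$ and $t\ge1$ separately, we get
$$\Omega\le2B^{-3}+4\rho+32\rho/\kappa^2\le B^{-2}.$$
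Together with Lemma A.1, this shows that $|M_i-M_k|\le B^2\Omega\le1$ on $[t_0,T)$.

*Step 4: the margins stay bounded.* Suppose that $T<\infty$ and $M_i(T)=4\log B$ with $i\in I_c$. Just before $T$, Step 3 shows that all margins of class $c$ exceed $4\log B-2$. Hence $q_k\le8B^{-4}$ on $I_c$, and (11) gives $g_j\le8\sqrt{2n}B^{-4}\le\lambda$ on $J_c$. Differentiating (11) using (8),
$$\dot M_i=\sum_{j\in J_c}a_j^2\big[(g_j-2\lambda)|\zeta_{ji}|+q_i+s_{ji}e_{ji}\big]\le-\lambda M_i+B^2(8B^{-4}+\rho)<0,$$
where the last inequality uses (A3). So $M_i$ is decreasing just before $T$, which contradicts the definition of $T$. ∎

### A.4 From Features to Test Error

**Proof of Lemma 4.10.** For $v=X^\top b$, regularity gives
$$|v^\top Dv|\le(\sqrt\varepsilon+\rho)\|b\|^2\le2\sqrt\varepsilon\|v\|^2.$$
So there is an orthonormal basis of $V$ in which, given $y$, the coordinates of $\sqrt d\,x$ are independent with laws $\mathsf N(0,1+y\nu_l)$, where $|\nu_l|\le2\varepsilon$.

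The Hellinger affinity of $\mathsf N(0,1+\nu)$ and $\mathsf N(0,1-\nu)$ is $(1-\nu^2)^{1/4}$, and affinities multiply over independent coordinates. The affinity $\alpha$ of the two projected classes therefore satisfies $\alpha^2\ge(1-4\varepsilon^2)^K\ge1-4K\varepsilon^2$. Their total variation distance is at most $\sqrt{1-\alpha^2}\le2\varepsilon\sqrt K$. Any classifier based on the projection thus errs with probability at least $1/2-\varepsilon\sqrt K$. ∎

**Proof of Lemma 4.11.** Fix the test label $y$, and write $x=\Sigma_y^{1/2}\xi$ with $\xi$ standard Gaussian. Let $V_c$ be the matrix with rows $v_c^{(k)}/(M_*\sqrt n)$. Then $yF_K(x)$ is a positive multiple of
$$\Phi(\xi)=\frac yK\sum_{c=\pm1}c\,\big\|V_c\,(d\Sigma_y)^{1/2}\xi\big\|_1.$$

We first bound the mean. For $u=n^{-1/2}\sum_{i\in I_c}s_ix_i$ with any signs $s$, regularity gives $u^\top(d\Sigma_y)u=1+cy\varepsilon+O(\rho)$. By (2), the same holds for each row of $V_c$. Hence
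$$\mathbb E\,\Phi=\sqrt{2/\pi}\,\big(\sqrt{1+\varepsilon}-\sqrt{1-\varepsilon}\big)+O(\rho)\ge\varepsilon/2.$$

Next, (2) gives $\|V_c\|\le\sqrt{2/n}\,\|S_c\|+O(\rho\sqrt K)$. Since $\|d\Sigma_y\|\le2$, the Lipschitz constant $\Lambda$ of $\Phi$ satisfies
$$\Lambda\le\sqrt{2/K}\,\big(\|V_{+1}\|+\|V_{-1}\|\big)=O(\sqrt\Gamma+\rho).$$
Gaussian concentration gives $\mathbb P(\Phi\le0)\le\exp(-\varepsilon^2/(8\Lambda^2))$ for each label $y$. ∎

### A.5 Proof of Theorem 3.1

By Lemmas 4.1–4.3, all $K\le B$ runs are good except with probability at most $(1+3K)B^{-3}\le\delta/2$. On this event, Lemmas 4.9 and 4.8 show that every run converges to a limit of the stated form. The average $F_K$ depends only on the projection of $x$ onto the span of the $2K$ vectors $v_\pm^{(k)}$. Lemma 4.10 proves Part 1.

For Part 2, positivity of the training margins is contained in Lemma 4.8, and it remains to bound $\Gamma$. We use the following fact [Ver18, Theorem 4.4.5]: for an absolute constant $C_2$, a $K\times n$ matrix of independent uniform signs has norm at most $C_2(\sqrt K+\sqrt n+u)$ with probability at least $1-2e^{-u^2}$.

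Fix a regular sample and a class $c$, and choose one neuron of $J_c$ in each run. By Lemma 4.2(b), the law of the matrix of their patterns has density at most $2^K$ with respect to the uniform law. There are at most $m^K$ choices, and $S_c$ arises from one of them. Take $u^2=K\log(2m)+n$. A union bound over the choices and the two classes gives
$$\max_c\|S_c\|^2=O(n+K\log m),$$
except with probability $4e^{-n}$, which is at most $\delta/2$ by (A2). Since $\rho^2\le1/K$, we conclude that $\Gamma+\rho^2=O(1/K+\log(m)/n)$. Lemma 4.11 completes the proof. ∎

## Appendix B: Proof of Proposition 3.2

Apply (3) with $u=20n\rho^2$ to every pair of patterns $s\ne\pm s'$ in both classes. Except with probability $B^{-3}+20\cdot4^nB^5/\sqrt d\le\delta$, the sample is regular and
$$|\mathcal E(s)-\mathcal E(s')|>20n\rho^2\qquad\text{whenever }s\ne\pm s'. \tag{12}$$
We work on this event. Fix any $m$, any $\lambda>0$ and any local minimizer of $L$. It is Clarke stationary, so the right-hand sides of (1) vanish for some admissible $\sigma_{ji}$. This implies $|a_j|=\|w_j\|$.

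Call a neuron *live* if $a_j\ne0$, and assign it to the class $\mathrm{sgn}\,a_j$. Call a class live if it has a live neuron. Let $Q_c=\max_{i\in I_c}q_i$, and let $A_c$ be the sum of $a_j^2$ over the neurons of class $c$.

*Step 1: a single live neuron.* Let $j$ be live with class $c$, and set $\zeta_i=\langle w_j,x_i\rangle/|a_j|$. We claim that $\zeta_i\ne0$ for $i\in I_c$. Otherwise, choose $z$ with $\langle z,x_k\rangle=\mathbf 1\{k=i\}$ for all $k$. Replacing $w_j$ by $w_j\pm hz$, for small $h>0$, changes $L$ by
$$-q_i|a_j|h\pm\lambda h\langle w_j,z\rangle+o(h).$$
This is negative for one of the two signs, a contradiction. So $s_j=(\mathrm{sgn}\,\zeta_i)_{i\in I_c}$ is a sign vector.

Let $\omega_i=q_i\sigma_{ji}$. Stationarity gives $\lambda\zeta_i=c\,y_i\omega_i+e_i$ with $|e_i|\le\rho\max_k|\omega_k|$. For $i\in I_{-c}$, the inequality $\omega_i\zeta_i\ge0$ yields $\lambda|\zeta_i|+|\omega_i|=|e_i|$. So $\max_k|\omega_k|$ is attained on $I_c$ and equals $Q_c$. It follows that
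$$\big|\lambda|\zeta_i|-q_i\big|\le\rho Q_c\ \text{ for }i\in I_c,\qquad\zeta_i=0\ \text{ for }i\in I_{-c}\text{ with }q_i\ge\rho Q_c. \tag{13}$$
Also, $|a_j|=\|w_j\|$ gives $\lambda=\|\sum_iy_i\omega_ix_i\|$, and so $(1-\rho)Q_c^2\le\lambda^2\le2n(1+\rho)Q_c^2$. If both classes are live, then for each $c$,
$$\rho Q_{-c}\le2\sqrt n\,\rho Q_c\le Q_c/2. \tag{14}$$

*Step 2: orthogonality.* Let $c$ be live, and choose $i\in I_c$ with $q_i=Q_c$. By (13) and (14), the neurons of class $-c$ contribute nothing to $M_i$. They can only decrease the other margins of class $c$. Hence, for all $k\in I_c$,
$$\frac{A_c}\lambda(1-\rho)Q_c\le M_i\le M_k\le\frac{A_c}\lambda(q_k+\rho Q_c).$$
So $q_k\ge(1-2\rho)Q_c$ on every live class.

We claim that $q_k\ge\rho Q_c$ for all $k\in I_{-c}$. If $-c$ is live, this follows from the bound just proved and (14). If it is not, then $M_k\le0\le M_i$, so $q_k\ge Q_c$. By (13), every live neuron is orthogonal to the samples of the other class.

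*Step 3: one pattern per class.* Applying $P_c$ to the stationarity equation now gives (7), with $J_c$ replaced by the live neurons of class $c$. Since $\|w_j\|=|a_j|$, each of these neurons has $r(s_j)=\lambda$. By Lemma 4.7, their scores differ by at most $20n\rho^2$, so by (12) their patterns agree up to sign.

The network therefore depends on $x$ only through at most two vectors in the span of the training inputs. Lemma 4.10 with $K=1$ completes the proof. ∎
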